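# Pareto-Optimality and Smoothness Beyond One Item: Exact Trade-offs for Learning-Augmented Online Matching and Bundle Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-max search concerns the online sale of one item. We study the sale of many items to buyers who arrive in adversarial order and choose among them. As in one-max search, prices lie in $[1,\theta]$ and an unsold item is worth $1$. Each item carries a prediction of its price in an optimal allocation, and all bounds are worst-case over predictions and numbers of items.

For every $\theta>1$, we determine the exact consistency–robustness front of randomized online edge-weighted bipartite matching in this model. Independent random thresholds attain it, even with gross substitutes buyers. Pareto-optimal randomized algorithms for one item are known to be brittle, but ours are smooth, and for $\theta\ge12$ their smoothness exponent is optimal. We also determine the randomized and deterministic fronts for XOS buyers, and show that the matching front is already out of reach for coverage buyers. Finally, when the joint law of price and prediction is known, we express the optimal matching guarantee by an optimal transport formula.

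## 1 Introduction

An online algorithm with predictions is usually judged in three ways [15]. Its *consistency* is its competitive ratio under a perfect prediction. Its *robustness* is its ratio under an arbitrary one. Its *smoothness* describes how the guarantee moves between the two as the error grows.

These goals can conflict, even in the sale of a single item. Sun et al. [18] found the optimal consistency–robustness trade-offs for one-max search and for one-way trading, its randomized counterpart. Benomar, Croissant, Perchet and Angelopoulos [2] then attained the deterministic trade-off with a smooth algorithm. Randomization gives much better ratios, but Elenter et al. [7] proved that it makes Pareto-optimal algorithms *brittle*: an arbitrarily small error can reduce their ratio to the robustness.

Most allocation problems involve many items, and a buyer who takes one item gives up another. The basic example is online edge-weighted bipartite matching. Antoniadis et al. [1] introduced the corresponding prediction, namely the weight that each offline vertex receives in an optimal matching. The algorithm must now decide both when to sell and what to sell. Since the problem contains one-max search, one might expect it to inherit its brittleness. This leads to our question:

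*What is the optimal trade-off between consistency and robustness when items compete for buyers, and can a smooth algorithm attain it?*

### 1.1 Main contributions

We keep the conventions of one-max search: prices lie in $[1,\theta]$, sales are irrevocable, and unsold items are worth $1$. Guarantees must hold for any number of items.

Our main result is the exact Pareto front of randomized online matching, in closed form for every $\theta>1$ (Theorem 2). The algorithm is integral and also handles gross substitutes buyers. The impossibility result holds even for fractional matching.

The same algorithm is smooth. Its sensitivity to overestimates is the smallest possible on the front, for both multiplicative and additive errors (Theorems 3 and 4). For $\theta\ge12$, its multiplicative exponent is optimal when errors of both signs are allowed. It then attains the triple optimum of consistency, robustness and smoothness sought in [2].

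Theorem 1 explains why brittleness disappears. A one-item guarantee holds item by item in matching markets exactly when it lies below the payoff curve of a $1$-Lipschitz one-max search algorithm. Competition lowers the front, and on the lower front smoothness has no further cost.

We next determine the exact front for XOS buyers and attain it smoothly (Theorem 5). For comparison, put $r=\kappa/\ln\theta$ with $\kappa\in(0,1)$ and let $\theta\to\infty$. The best consistency of an $r$-robust randomized algorithm has the following limits.

| Market | Limiting consistency | On the exact front |
|---|---|---|
| One item [7, 18] | $1-\kappa$ | brittle |
| Matching, gross substitutes | $1-e^{\kappa-1}$ | smoothness attainable |
| XOS | $(1-\kappa)/2$ | smoothness attainable |

Gross substitutability cannot be weakened to submodularity. For coverage buyers, a recursive construction shows that randomization does not improve the best consistency at all (Theorem 6). We also find the deterministic front (Proposition 7).

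Finally, [2] used optimal transport to bound the performance of a given algorithm. For matching markets, we obtain a transport formula for the best guarantee of any algorithm (Theorem 8).

### 1.2 Related work

**Online matching.** Karp, Vazirani and Vazirani [10] introduced Ranking and the nested random neighborhoods used in our impossibility proofs. The closest work technically is that of Ma and Simchi-Levi [16], who obtain tight ratios for known price sets, without predictions. On matching markets, our algorithm is their Multi-price Ranking with new threshold distributions. Its analysis extends the critical-threshold argument of Devanur, Jain and Kleinberg [5]. Devanur et al. [4] study online buyers of bundles with free disposal, and approach $1-1/e$ when supplies are large. Our items have unit supply.

**Matching with predictions.** Antoniadis et al. [1] assume random arrival order and unbounded weights. Their deterministic algorithms have consistency approaching $1/2$. Another line of work takes a suggested matching as advice. It includes tight trade-offs for two stages [9] and bounds for fractional matching with many stages [3, 14]. We know of no earlier exact front for online matching with predicted weights.

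**One-max search.** The ratios without predictions are due to El-Yaniv et al. [6]. Elenter et al. [7] decide which stepwise performance profiles are feasible for one item, and the integral condition in (1) below is a continuous form of their test. Kleer and Noordenbos [12] study stopping when the law of the maximum is known.

## 2 Preliminaries

There are $m$ items, and buyers arrive one at a time. Buyer $t$ reveals a finite nonempty set of *clauses* $a\in[1,\theta]^m$, and offers
$$v_t(S)=\max_a\sum_{j\in S}a_j$$
for a bundle $S$. These are the XOS valuations with prices in $[1,\theta]$. The algorithm irrevocably sells a bundle $X_t$ of unsold items, possibly empty, and earns $v_t(X_t)$. Each item left at the end earns $1$. The adversary is oblivious, and $\mathsf{ALG}$ denotes the expected payoff.

We use three subclasses.

- In a *matching market*, $v_t(S)=|S|+\max_{j\in S}(p_{tj}-1)$ for nonempty $S$. In effect, the buyer takes at most one item, at price $p_{tj}\in[1,\theta]$. The case $m=1$ is one-max search.
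- A bundle is *demanded* at prices $q\in[1,\infty)^m$ if it maximizes $v_t(S)-q(S)$. The buyer has *gross substitutes* [11] if, whenever $X$ is demanded and some prices rise, some bundle demanded at the new prices contains every item of $X$ whose price did not change. Matching markets have this property.
- For a *coverage* buyer, $v_t(S)-|S|$ is a weighted coverage function with singleton values at most $\theta-1$. Such a valuation is submodular, and its marginal vectors serve as clauses.

Choose disjoint bundles $S_t$ and a clause $a^t$ for each buyer. Set $p_j=a^t_j$ for $j\in S_t$, and $p_j=1$ for unallocated items. We call such a vector $p$ *feasible*. An *optimal price vector* $p^*$ is a feasible vector of maximum sum, and this sum is $\mathsf{OPT}$.

The algorithm receives a prediction $y\in[1,\theta]^m$. It is *$r$-robust* if $\mathsf{ALG}\ge r\,\mathsf{OPT}$ always. It is *$c$-consistent* if $\mathsf{ALG}\ge c\,\mathsf{OPT}$ whenever $y$ is an optimal price vector.

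## 3 Pareto-Optimal and Smooth Algorithms for Matching

We first characterize the guarantees that hold item by item. We then select a family that attains the Pareto front, and analyze its smoothness. The proofs are in Appendix A.

Call a Lipschitz function $g:[1,\theta]\to\mathbb R$ a *smooth payoff* if
$$g(1)=1,\qquad 0\le g'\le1,\qquad B(g):=\int_1^\theta\frac{g'(p)}{p-1}\,dp\le1. \tag{1}$$
Its associated threshold $T$ has density $g'(p)/(p-1)$ on $[1,\theta]$, with the remaining mass uniform on $(\theta,\theta+1)$. Then
$$g(p)=1+\mathbb E\big[(T-1)\mathbf 1\{T<p\}\big]. \tag{2}$$
Thus $g(p)$ is what this threshold earns in one-max search when prices rise continuously to $p$.

Given smooth payoffs $g_1,\dots,g_m$, the *threshold algorithm* draws their thresholds $T_1,\dots,T_m$ independently at the start. It sells each buyer a bundle $X$ of unsold items that maximizes $v_t(X)-T(X)$.

**Theorem 1.** *With gross substitutes buyers, the threshold algorithm satisfies $\mathsf{ALG}\ge\sum_jg_j(p_j)$ for every feasible $p$.*

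*Conversely, let $h:[1,\theta]\to[1,\theta]$. If some algorithm earns at least $\sum_jh(p_j)$ for every matching market and every feasible $p$, then $h\le g$ for a smooth payoff $g$.*

To describe the front, put
$$K(r)=r\ln\frac{r(\theta-1)}{1-r},\qquad r_0=\frac{e}{\theta-1+e}.$$
Let $r^*\in(r_0,1)$ be the solution of $K(r^*)=1$. This is the optimal ratio of one-way trading [6]. For $r\in[r_0,r^*]$, define
$$L=\frac{1-K(r)}{1-r},\qquad b=1+(\theta-1)e^{-L},\qquad c(r)=1-\frac{(1-r)\,b}{\theta}. \tag{3}$$
Write $c=c(r)$. Let $\mathsf A_r$ be the threshold algorithm in which item $j$ uses $g_{y_j}$, where
$$g_y(p)=\max\{1,\ rp,\ cy-(y-p)^+\}. \tag{4}$$
Lemma 10 shows that these functions are smooth payoffs.

**Theorem 2.** *Let $\theta>1$ and $r\in[r_0,r^*]$. With gross substitutes buyers, $\mathsf A_r$ satisfies*
$$\mathsf{ALG}\ \ge\ \sum_j\max\{rp_j,\ cy_j-(y_j-p_j)^+\}\quad\text{for every feasible }p. \tag{5}$$
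*In particular, it is $r$-robust and $c(r)$-consistent.*

*On matching markets, no $r$-robust algorithm has consistency above $c(r)$, even if it may sell fractionally. No algorithm has robustness above $r^*$, or consistency above $c(r_0)=1-\frac{\theta-1}{e\theta}$.*

### 3.1 Multiplicative error

We extend the error measure of [2] by taking the worst item:
$$\mathcal E=\min_j\min\{y_j/p_j^*,\ p_j^*/y_j\}.$$

**Theorem 3.** *Let $r\in[r_0,r^*)$, $c=c(r)$, and*
$$s=\frac{\ln(c/r)}{\ln\big((1-r)/(1-c)\big)}.$$

1. *With gross substitutes buyers, $\mathsf A_r$ has ratio at least $\max\{r,c\,\mathcal E^{\max(1,s)}\}$. If $y\ge p^*$, its ratio is at least $\max\{r,c\,\mathcal E^s\}$.*
2. *If an algorithm has ratio at least $\max\{r,c\,\mathcal E^u\}$ on all matching markets with $y\ge p^*$, then $u\ge s$.*
3. *If $\theta\ge12$, then $s\ge1$, so the exponent of $\mathsf A_r$ is optimal.*

For example, when $\theta=28$ the best ratio without predictions is about $0.365$. Robustness $0.25$ allows consistency about $0.577$, with optimal exponent about $1.46$.

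### 3.2 Additive error

Let $\eta^+=\sum_j(y_j-p_j^*)^+$ and $\eta^-=\sum_j(p_j^*-y_j)^+$.

**Theorem 4.** *Let $r\in[r_0,r^*)$ and $c=c(r)$. With gross substitutes buyers, $\mathsf A_r$ satisfies*
$$\mathsf{ALG}\ge c\,\mathsf{OPT}-(1-c)\eta^+-c\,\eta^-.$$
*If an $r$-robust algorithm satisfies $\mathsf{ALG}\ge c\,\mathsf{OPT}-\beta\eta^+$ on all matching markets with $y\ge p^*$, then $\beta\ge1-c$.*

## 4 Beyond Gross Substitutes

For general XOS buyers the front is different. Put
$$\hat W(r)=r\ln\frac{r(\theta-1)}{2(1-r)},\qquad \hat c(r)=r+\frac{\theta-1}{2\theta}\big(1-r-\hat W(r)\big).$$
Let $\hat r>2/(\theta+1)$ be the solution of $\hat r+\hat W(\hat r)=1$. The proofs for this section are in Appendix B.

**Theorem 5.** *Let $\theta>1$ and $r\in[2/(\theta+1),\hat r]$. With XOS buyers, some randomized algorithm satisfies (5) with $c=\hat c(r)$, and no $r$-robust algorithm has a larger consistency. No algorithm has robustness above $\hat r$, or consistency above $(\theta+1)/(2\theta)$.*

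Smoothness is therefore compatible with Pareto-optimality here too. We make no claim about the optimality of this algorithm's smoothness constants, or about its running time.

The loss relative to Theorem 2 already appears for coverage buyers.

**Theorem 6.** *With coverage buyers, the best consistency of a randomized algorithm is exactly $(\theta+1)/(2\theta)$. Moreover, for $r\in[r_0,r^*)$, no algorithm is both $r$-robust and $c(r)$-consistent.*

Without randomization, the one-item front of [18] survives, cut off at the same consistency.

**Proposition 7.** *Let $0<r\le c$. For matching markets, and also for XOS markets, a deterministic $r$-robust and $c$-consistent algorithm exists if and only if $cr\theta\le1$ and $c\le(\theta+1)/(2\theta)$. In that case, fixed thresholds satisfy (5).*

## 5 Stochastic Markets and Optimal Transport

Suppose that the market and the prediction are random, and that each pair $(p_j^*,y_j)$ has the law $\pi$ of a pair $(P,Y)$. The dependence between items is arbitrary. Let $V(\pi)$ be the largest expected payoff per item that an algorithm knowing $\pi$ can guarantee over all such inputs and all $m$.

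For a law $H$ on $[1,\theta]$, put
$$\Lambda(H)=1+\sup_t\,(t-1)H([t,\theta]).$$
This is the best payoff of a threshold in one-max search when prices rise continuously to a maximum of law $H$. Let $F_Y$ be the conditional law of $P$ given $Y$, and let $\mathcal W_1$ denote the Wasserstein distance.

**Theorem 8.** *For matching markets, and also for gross substitutes markets,*
$$V(\pi)=\mathbb E\Big[\min_H\big\{\Lambda(H)+\mathcal W_1(F_Y,H)\big\}\Big].$$

In effect, competition lets the adversary move the price distribution, provided that it pays the transport cost to the algorithm. For a perfect prediction $y$, the minimum equals $1+(1-1/e)(y-1)$, which recovers the constant of [10]. The proof is in Appendix C.

## 6 Conclusion

We found the exact Pareto fronts for matching, gross substitutes and XOS markets with predicted prices, and attained each of them smoothly. Several questions remain open: the full front for submodular buyers, the optimal two-sided exponent when $s<1$, and the fronts for a fixed number of items. Our exact bounds also use the default value $1$. We have not determined the front when unsold items are worthless and offers remain in $[1,\theta]$.

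# Appendices

## A Proofs of Section 3

### A.1 Nested markets

A *nested market* is a random matching market with live sets $[m]=N_1\supseteq N_2\supseteq\cdots$ of prescribed sizes $k_t\ge1$. Each set is a uniformly random subset of its predecessor. Buyer $t$ offers a prescribed price $p_t$ for any one item of $N_t$. Selling other items at price $1$ never helps, so we ignore such sales.

**Lemma 9.** *Let $z_t\in[0,1]$ be the expected amount that an algorithm sells to buyer $t$. Then*
$$\mathsf{ALG}=m+\sum_t(p_t-1)z_t,\qquad \sum_t\frac{z_t}{k_t}\le1.$$
*This also holds for fractional algorithms.*

*Proof.* The first identity is immediate. For the second claim, consider the average sold fraction of the live items. Buyer $t$ raises its expectation by $z_t/k_t$. Passing to a uniformly random subset preserves its expectation. It starts at $0$ and never exceeds $1$. ∎

A *triangle* consists of $m$ such buyers with live sets of sizes $m,m-1,\dots,1$. We index these buyers by the size $k$. Giving each buyer the item that leaves the live set after its arrival yields a perfect matching. For $R\ge0$, we have
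$$(p_k-1)z_k\le Rm\,\frac{z_k}{k}+\Big(p_k-1-\frac{Rm}k\Big)^+. \tag{6}$$

### A.2 Proof of Theorem 1

**The guarantee.** The thresholds are independent and atomless, so each buyer's best bundle from each set of items is almost surely unique. Marginal values lie in $[1,\theta]$. Hence removing an item is the same as raising its price above $\theta$.

For $j\notin U$, define the reservation price
$$\omega_t(j\mid U)=\max_{S\subseteq U}\big[v_t(S+j)-T(S)\big]-\max_{S\subseteq U}\big[v_t(S)-T(S)\big]\in[1,\theta].$$
When offered $U+j$, the buyer takes $j$ if its price is below this value, and refuses it if its price is above. By gross substitutability, $\omega_t(j\mid U)$ is nonincreasing in $U$.

Let $U_t$ be the unsold set when buyer $t$ arrives. Let $U_t^{-j}$ be that set in the run without item $j$. Induction gives $U_t^{-j}\subseteq U_t-j$. Indeed, by gross substitutability, an item of $U_t^{-j}$ that is bought from $U_t$ is also bought from $U_t^{-j}$.

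Put $\tau_j=\max_t\omega_t(j\mid U_t^{-j})$, which is independent of $T_j$. The two runs make the same sales until $j$ is sold. Therefore $j$ is sold if $T_j<\tau_j$, and only if $T_j\le\tau_j$.

Let $u_t=v_t(X_t)-T(X_t)$, and let $(S_t)$ be the bundles defining $p$. We claim that
$$u_t\ge\sum_{j\in S_t}(p_j-\tau_j)^+. \tag{7}$$
For $j\notin X_t$, the best utilities from $X_t$ and from $U_t-j$ both equal $u_t$. This gives the first inequality in
$$\omega_t(j\mid X_t)\le\omega_t(j\mid U_t-j)\le\omega_t(j\mid U_t^{-j})\le\tau_j.$$

Now offer the buyer all $m$ items, at prices $T_j$ on $X_t$ and $\tau_j+\varepsilon$ elsewhere. If a demanded bundle contained some $j\notin X_t$, then $j$ would also lie in a bundle demanded from $X_t+j$. This contradicts the last display. The maximum utility at these prices is therefore $u_t$. Each price is at most $\tau_j+\varepsilon$. Comparing with the bundle $\{j\in S_t:p_j>\tau_j\}$ and letting $\varepsilon\to0$ proves (7).

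The realized payoff is
$$\sum_tu_t+\sum_j\big(1+(T_j-1)\mathbf 1\{j\text{ is sold}\}\big).$$
Unallocated items have $p_j=1\le\tau_j$. Thus (2) and (7) give
$$\mathsf{ALG}\ge\sum_j\mathbb E\big[(p_j-\tau_j)^++g_j(\tau_j)\big]\ge\sum_jg_j(p_j),$$
where the last step uses $0\le g_j'\le1$.

**The converse.** For $x\ge1$, set
$$g(x)=\sup_{p\in[1,\theta]}\big[h(p)-(p-x)^+\big].$$
This function is nondecreasing, $1$-Lipschitz, at least $1$, and constant beyond $\theta$. It dominates $h$.

On a triangle with arbitrary prices $p_k$, Lemma 9 and (6) give
$$\sum_kh(p_k)\le m+Rm+\sum_k(p_k-1-Rm/k)^+.$$
Optimizing each $p_k$ yields $\frac1m\sum_k\big(g(1+Rm/k)-1\big)\le R$. For $R>0$, let $m\to\infty$ and substitute $x=1+R/u$ in the limiting integral over $u\in(0,1]$. We obtain
$$\int_{1+R}^\infty\frac{g(x)-1}{(x-1)^2}\,dx\le1.$$
Now let $R\to0$. Convergence of the integral forces $g(1)=1$, and Tonelli's theorem identifies the integral with $B(g)$. ∎

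### A.3 The threshold distributions exist

Fix $r\in[r_0,r^*]$. With $L,b,c$ as in (3), write
$$K=K(r),\quad \rho=1-r,\quad\delta=\frac\rho r,\quad\alpha=\frac b\theta=\frac{1-c}{\rho},\quad A=\frac1\alpha-1,\quad W=r\ln\frac{b-1}\delta.$$
Since $r\le K\le1$, we have $0\le L\le1$. Also $W=K-rL=1-L$. Hence $1/r\le b\le\theta$ and $c\ge r$.

**Lemma 10.** *For every $y\in[1,\theta]$, the function $g_y$ in (4) is a smooth payoff.*

*Proof.* Only $B(g_y)\le1$ needs proof. If $cy\le1$, then $B(g_y)=K\le1$. Assume that $cy>1$.

**Reduction.** Put $y_1=1/(r\alpha)$, which lies in $[1/c,\theta]$. The part of $B(g_y)$ coming from $[1,y]$ is
$$C(y)=\begin{cases}\ln\dfrac{y-1}{(1-c)y},&y\le y_1,\\[2mm] r\ln\dfrac{\alpha y-1}\delta+\ln\dfrac{y-1}{\alpha y-1},&y\ge y_1.\end{cases}$$
In the first case, $g_y$ has slope $1$ on $[1+(1-c)y,\,y]$. In the second, it has slope $r$ on $[1/r,\alpha y]$ and slope $1$ on $[\alpha y,y]$.

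The function $C$ is continuous and nondecreasing. On the second branch, this follows from $C'(y)=\frac1{y-1}-\frac\rho{y-1/\alpha}$ and $ry\ge1/\alpha$. Moreover, $C(\theta)=W+L=1$.

After $y$, the function $g_y$ is flat until $cy/r$ and then has slope $r$. If $cy/r\ge\theta$, we conclude that $B(g_y)=C(y)\le1$. Otherwise $B(g_y)=K+X(y)$, where
$$X(y)=C(y)-r\ln\frac{cy/r-1}\delta.$$
Since $1-K=\rho L$, it suffices to prove $X(y)\le\rho L$ on $[1/c,\theta]$.

For $y\ge y_1$,
$$X'(y)=\frac1{y-1}-\frac\rho{y-1/\alpha}-\frac r{y-r/c}\le0.$$
This follows from Jensen's inequality, because $\frac\rho\alpha+\frac{r^2}c=\frac{\rho^2}{1-c}+\frac{r^2}c\ge1$ by Cauchy–Schwarz. We may therefore assume that $1/c\le y\le y_1$.

We also need a bound on $A$. The weighted AM–GM inequality gives $r+\rho e^{W/r}\ge e^{\rho W/r}$, so
$$A=(e^L-1)\frac{b-1}b=(e^L-1)\frac{\rho e^{W/r}}{r+\rho e^{W/r}}\le\rho e\,(1-e^{-L})\le(e-1)\rho. \tag{8}$$

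**Case 1: $r\ge1/2$.** Define $x\ge0$ by $cy=r+\rho e^x$. Substituting $c=1-\rho\alpha$ gives
$$e^{X(y)}=\frac{1+A(1-e^{-x})}{M(x)},\qquad M(x)=re^{-\rho x}+\rho e^{rx}.$$
We have $M(0)=1$, $M'(0)=0$, and
$$M''(x)=r\rho\,(\rho e^{-\rho x}+re^{rx})\ge r\rho\,e^{(r^2-\rho^2)x}\ge\rho/2.$$
Therefore $e^{\rho L}M(x)\ge1+\rho(L+x^2/4)$. By (8), it remains to show that
$$w(1-e^{-L})-L\le x^2/4,\qquad\text{where } w=e(1-e^{-x}).$$

This is clear if $w\le1$. If $w>1$, maximizing over $L$ bounds the left side by
$$w-1-\ln w\le2(\sqrt w-1)^2.$$
Here we used $\ln t\ge(t-1)-(t-1)^2/2$ at $t=\sqrt w$. Finally,
$$w\le e-2+x\le(1+x/\sqrt8)^2,$$
where the second inequality holds because $2(1-1/\sqrt2)^2<3-e$. Hence $2(\sqrt w-1)^2\le x^2/4$.

**Case 2: $r<1/2$.** Put $z=1-1/y$. Then $cy/r-1=y\,(z+\delta(1-\alpha))$, and $X(y)=\rho\ln(1/\alpha)+D$, where
$$D=r\ln\frac z{\alpha(z+\delta(1-\alpha))}-\Big[\rho\ln\frac\rho z+r\ln\frac r{1-z}\Big].$$
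The inequality $K\le1$ says that $\theta-1\le\delta e^{1+\delta}$. Thus
$$\rho L-\rho\ln\frac1\alpha=-\rho\ln\Big(1-\frac A{\theta-1}\Big)\ge\frac{\rho A}{\theta-1}\ge rA\,e^{-1-\delta}.$$
It suffices to prove $D\le rA\,e^{-1-\delta}$. By $\ln t\le t-1$ and Pinsker's inequality,
$$D\le rA\,\frac{z-\alpha\delta}{\delta+z-\alpha\delta}-2(z-\rho)^2.$$

If $z\le\alpha\delta$, then $D\le0$. Otherwise $1<\delta<1/\alpha\le e$, by (8). Also $r(1+A)\le r+(e-1)r\rho\le1$, so $\alpha\delta\ge\rho$. Consequently,
$$D\le\frac{rA}\delta(z-\rho)-2(z-\rho)^2\le\frac{(rA)^2}{8\delta^2}\le rA\,\frac{e-1}{32\,\delta^2}.$$
On $[1,e]$ we have $2\ln\delta\ge\delta-1$. Hence $\delta^2e^{-1-\delta}\ge e^{-2}>(e-1)/32$, which finishes the proof. ∎

### A.4 The cost of robustness

In this subsection, $r\in(0,1)$ and $b\in[1/r,\theta]$ are arbitrary. Put $R=b-1$ and $W=r\ln\frac{rR}{1-r}$. All predictions equal $\theta$.

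A *ramp* has levels $1<\ell_1<\dots<\ell_n=b$. At each level in turn, $m$ buyers arrive and offer that price for any one item. For a given algorithm, let $w$ be the expected fraction of items sold on the ramp. Let $Z$ be its expected payoff per item if the input ends there.

**Lemma 11.** *Let $\varphi(p)\ge\max\{1,rp\}$ be continuous on $[1,b]$. Suppose that the algorithm earns at least $m\varphi(p)$ on every matching market in which the constant vector $p\in[1,b]$ is optimal. Put*
$$J=\int_1^b\frac{\varphi(p)-\max\{1,rp\}}{(p-1)^2}\,dp.$$
*For each $\varepsilon>0$, there are levels such that, for every $m$,*
$$Z+R(1-w)\le rb+R(1-W-J)+\varepsilon.$$

*Proof.* Let $w_i$ be the expected fraction sold at level $i$, and put
$$Z(p)=1+\sum_{\ell_i\le p}(\ell_i-1)w_i.$$
The input may stop after any level, so $Z(\ell_i)\ge\varphi(\ell_i)$. Integrating term by term gives
$$I:=\int_1^b\frac{Z(p)-1}{(p-1)^2}\,dp=w-\frac{Z-1}R.$$
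Thus $Z+R(1-w)=b-RI$.

Bound $Z(p)$ from below by the value of $\varphi$ at the preceding level, or by $1$ before the first level. This bound does not depend on $m$. As the mesh tends to zero, Fatou's lemma gives
$$\liminf I\ \ge\ J+\int_{1/r}^b\frac{rp-1}{(p-1)^2}\,dp\ =\ J+W-\frac{rb-1}R.$$
Substitution proves the claim. ∎

The proof uses the hypothesis only on prefixes of ramps.

### A.5 Proofs of Theorems 2, 3 and 4

**Theorem 2.** Theorem 1 and Lemma 10 give (5).

For optimality, take $b$ from (3). Consider a $c'$-consistent algorithm that satisfies the hypothesis of Lemma 11. Follow the ramp by a triangle with all prices equal to $\theta$. The prediction is then perfect.

Lemma 9, applied to the whole input, gives $\sum_kz_k/k\le1-w$ for the triangle. By (6),
$$c'\theta\le Z+R(1-w)+\frac1m\sum_{k=1}^m\Big(\theta-1-\frac{Rm}k\Big)^+.$$
As $m\to\infty$, the last term tends to $\int_0^1(\theta-1-R/u)^+du=\theta-b-RL$. Using Lemma 11 and $W+L=1$, we obtain
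$$c'\theta\le\theta-(1-r)b-RJ=c(r)\,\theta-RJ. \tag{9}$$

For an $r$-robust algorithm, the choice $\varphi=\max\{1,rp\}$ gives $c'\le c(r)$. At $r=r_0$ we have $b=1/r_0$, so this $\varphi$ is identically $1$ and the bound applies to every algorithm. Finally, robustness above $r^*$ would imply consistency above $c(r^*)=r^*$. ∎

Inequality (9) has a further consequence. If $c'=c(r)$, then $J=0$, and continuity gives
$$\varphi(b)=rb. \tag{10}$$

**Theorem 3.** Consider an item with price $p\le y$, and put $E=p/y$. Then
$$g_y(p)/p\ge\max\{r,\ 1-(1-c)/E\}.$$
On $[\alpha,1]$, the function $\ln(1-(1-c)/E)$ is concave in $\ln E$. It equals $\ln r$ at $E=\alpha$ and $\ln c$ at $E=1$. It is therefore at least $\ln(cE^s)$. For $E<\alpha$, we have $cE^s<r$. If instead $p\ge y$, then $g_y(p)/p\ge cy/p$. Summing over items proves part 1.

For part 2, apply (10) to $\varphi(p)=\max\{1,\,rp,\,cp(p/\theta)^u\}$. It gives $c\alpha^u\le r$, that is, $u\ge s$.

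For part 3, note that $s\ge1$ is equivalent to $c(1-c)\ge r(1-r)$, and hence to $c+r\le1$. Suppose that $c+r>1$. Then $L\ge\ln(1/\alpha)>\ln\delta$. With $x=1-2r$ and $\ln(\theta-1)>2.39$, we get
$$1=K+\rho L>r\ln(\theta-1)+x\ln\frac{1+x}{1-x}\ge1.195(1-x)+2x^2.$$
The last expression exceeds $1.01$ for every $x$, which is a contradiction. ∎

**Theorem 4.** The guarantee follows from (5) and the identity
$$cy-(y-p)^+=cp-(1-c)(y-p)^+-c(p-y)^+.$$
For optimality, apply (10) to $\varphi(p)=\max\{1,\,rp,\,cp-\beta(\theta-p)\}$. It gives $\beta\ge(c-r)b/(\theta-b)=1-c$. ∎

## B Proofs of Section 4

### B.1 An algorithm for XOS buyers

Let $\nu$ be a probability measure on $[1,\theta]$. A *cut* consists of a level $\tau\in[1,\theta]$ and a decomposition $\nu=\nu^-+\nu^+$ into nonnegative measures supported on $[1,\tau]$ and $[\tau,\theta]$ respectively. Its *value at $p$* is
$$1+\int(t-1)\,d\nu^-(t)+\nu^+([1,\theta])\,(p-\tau)^+.$$
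Let $\Gamma_\nu(p)$ be the infimum of this value over all cuts. The function $\Gamma_\nu$ is nondecreasing and $1$-Lipschitz, and $\Gamma_\nu(1)=1$.

**Lemma 12.** *For any $\nu_1,\dots,\nu_m$, some randomized algorithm for XOS buyers earns at least $\sum_j\Gamma_{\nu_j}(p_j)$ for every feasible $p$.*

*Proof.* We solve a regularized concave program at each arrival, a standard device in online allocation [17]. Let $\Phi_j$ be the quantile function of $\nu_j$, and put $G_j(w)=\int_0^w(\Phi_j-1)$. Extend $G_j$ to a convex function on $\mathbb R$ using its end slopes.

The algorithm tracks the probability $w_j$ that item $j$ has been sold. When buyer $t$ arrives, it chooses a distribution over pairs $(a,S)$, where $a$ is a clause and $S\subseteq[m]$. The distribution maximizes
$$\mathbb E\sum_{j\in S}(1-w_j)(a_j-1)-\sum_j\big[G_j(w_j')-G_j(w_j)\big],\qquad w_j'=w_j+(1-w_j)\Pr(j\in S).$$
Call the maximum $u_t$. The algorithm draws $(a,S)$ with fresh randomness and sells the unsold items of $S$.

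The distributions depend only on the input, so $w_j'$ is the new probability of sale. The first term of the objective is a lower bound on the expected gain over the default values. Telescoping gives
$$\mathsf{ALG}\ge m+\sum_jG_j(w_j^{\rm final})+\sum_tu_t.$$

By first-order optimality, there are subgradients $\tau_j-1\in\partial G_j(w_j')$ such that the chosen distribution maximizes $\mathbb E\sum_{j\in S}(1-w_j)(a_j-\tau_j)$. Convexity gives $G_j(w_j')-G_j(w_j)\le(\tau_j-1)(w_j'-w_j)$. Hence $u_t$ is at least this maximum, and
$$u_t\ge\sum_{j\in S_t}(1-w_j')(p_j-\tau_j)^+.$$

An item $j\in S_t$ therefore contributes at least $1+G_j(w_j')+(1-w_j')(p_j-\tau_j)^+$. This is the value of the cut at $\tau_j$ that places the lowest mass $w_j'$ in $\nu_j^-$. Unallocated items contribute at least $1$. ∎

### B.2 A recursive hard instance

Consider the two pairs of functions
$$f(x)=\max_ix_i,\quad\psi(q)=\frac q2,\qquad\text{and}\qquad f(x)=1-\prod_i(1-x_i),\quad\psi(q)=\frac q{1+q}.$$
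The first pair will describe XOS buyers, and the second coverage buyers.

**Lemma 13.** *For either pair, if $0\le x_1,\dots,x_N\le q\le1$, then*
$$f(x)\le\psi(q)+\sum_i\big[\psi(q)-\psi(q-x_i)\big].$$

*Proof.* The first case is immediate. In the second, put $t_i=x_i/(1+q-x_i)$ and $t=\sum_it_i$. The claim becomes
$$(1+q)\prod_i(1-x_i)\ge1-t,$$
so we may assume that $t<1$. We have
$$1-x_i=\frac{1-qt_i}{1+t_i}\ge\frac{1-t_i}{1+qt_i}.$$
The function $u\mapsto\ln\frac{1-u}{1+qu}$ is concave on $[0,1)$ and vanishes at $0$, so it is subadditive. Hence
$$\prod_i(1-x_i)\ge\frac{1-t}{1+qt}\ge\frac{1-t}{1+q}.\qquad∎$$

**Lemma 14.** *Fix either pair and $\varepsilon>0$. For some $m$, there is a random sequence of buyers of the corresponding class for which the constant vector $\theta$ is always feasible. If a fraction $q$ of the items is unsold when the sequence begins, any algorithm gains at most $(\theta-1)m(\psi(q)+\varepsilon)$ from it in expectation, over the default values.*

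*Proof.* Let $m=nN^d$. Start with one active block containing all items. While there is an active block of size $N\sigma>n$, do the following.

1. Partition it uniformly at random into parts $P_1,\dots,P_N$ of size $\sigma$.
2. Present a buyer with $v(S)=|S|+(\theta-1)\sigma f(x)$, where $x_i=|S\cap P_i|/\sigma$.
3. Retire one uniformly random part. The other parts replace the block as active blocks.

At the end, an additive buyer offers $\theta$ for each of the $m(1-1/N)^d$ items that remain active.

For the first pair, $v$ has one clause per part. For the second, $v(S)-|S|$ is a coverage function on $P_1\times\dots\times P_N$, in which an item covers the tuples containing it. Its singleton values are at most $\theta-1$, so it has clauses in $[1,\theta]^m$ by the usual marginal construction [13]. In both cases, giving each buyer its retired part, and the last buyer the remaining items, realizes price $\theta$ on every item.

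Define the potential as the sum, over active blocks, of the block size times $\psi$ of its unsold fraction. Selling items outside the current block brings no gain and cannot raise the potential.

Consider one step. Let the block have unsold fraction $\bar q$, and let its parts have unsold fractions $q_i$. The hypergeometric variance bound gives $\mathbb E|q_i-\bar q|\le n^{-1/2}$. Suppose that the algorithm sells fractions $x_i\le q_i$. Put
$$x_i'=\min(x_i,\bar q),\qquad\Delta=\sum_i\big[\psi(\bar q)-\psi(\bar q-x_i')\big].$$
Measure gains in units of $\theta-1$. Both $f$ and $\psi$ are nondecreasing and $1$-Lipschitz in each variable. After averaging over the retired part, the gain plus the potential of the new blocks is at most
$$\sigma\Big[f(x')+\Big(1-\frac1N\Big)\big(N\psi(\bar q)-\Delta\big)+2\sum_i|q_i-\bar q|\Big].$$

Lemma 13 and $f\le1$ give $f(x')\le(1-\frac1N)(\psi(\bar q)+\Delta)+\frac1N$. The expectation of the last display is therefore at most
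$$N\sigma\,\psi(\bar q)+\sigma\big(1/N+2N/\sqrt n\big).$$
The first term is the block's old potential. The sizes $\sigma$ sum to at most $m$, because retired parts are disjoint. Including the last buyer, the total expected gain is at most
$$m\big[\psi(q)+1/N+2N/\sqrt n+(1-1/N)^d\big].$$
Choose $N$ large, and then $n$ and $d$ large. ∎

### B.3 Proof of Theorem 5

Put
$$b=\frac{\theta+1}2,\qquad R=b-1,\qquad\delta=\frac{1-r}r,\qquad W=\hat W(r)=r\ln\frac R\delta,\qquad\mu=1-r-W.$$
In the stated range, $b\ge1/r$ and $W,\mu\ge0$. With $c=\hat c(r)$, we have
$$c\theta=r\theta+\mu R=rb+R(1-W).$$
We will use the inequality
$$W\ge r(1-\delta/R), \tag{11}$$
which also implies $c\theta\le b$.

**The algorithm.** Let $\nu_0$ have density $r/(t-1)$ on $[1/r,b]$ and an atom of mass $r$ at $b$. Its total mass is $W+r$. For a prediction $y$, obtain $\nu$ by adding an atom of mass $\mu$ at
$$h=1+Ry/\theta\le b.$$
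Since $\Gamma_\nu$ is nondecreasing and $1$-Lipschitz, Lemma 12 gives (5) once we show that $\Gamma_\nu(p)\ge rp$ and $\Gamma_\nu(y)\ge cy$. The value of a cut is affine in the division of each atom. We may therefore assume that each of the two atoms lies wholly on one side.

First consider the contribution of $\nu_0$, together with the constant $1$. If its atom lies in $\nu^-$, this contribution is $rb+rR=r\theta$. Otherwise $\tau\le b$, and the contribution is at least $\max\{1,r\tau\}+r(p-\tau)^+$. Both quantities are at least $rp$.

Now take $p=y$. If $y<\theta/b$, then $cy<1$ and there is nothing to prove. Assume that $y\ge\theta/b$, which is equivalent to $h\le y$.

If the added atom lies in $\nu^-$, the value is at least $ry+\mu(h-1)=cy$. Suppose that it lies in $\nu^+$, so that $\tau\le h$. If the atom of $\nu_0$ lies in $\nu^-$, then $\tau=h=b$ and $y=\theta$, and the value is $r\theta+\mu R=c\theta$. It remains to treat cuts with both atoms in $\nu^+$.

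If $\tau\le1/r$, the value is $1+y-\tau\ge1+y-h=yb/\theta\ge cy$.

If $1/r<\tau\le h$, the value is
$$r\tau+\Big(r+\mu+r\ln\frac R{\tau-1}\Big)(y-\tau)\ \ge\ ry+\Big(\mu+r\ln\frac\theta y\Big)(y-h).$$
We need this to be at least $ry+\mu(h-1)$. Since $(h-1)-(y-h)=1-y/\theta\le\ln(\theta/y)$, it suffices to show that $r(y-h)\ge\mu$. By $h-1>\delta$ and (11),
$$r(y-h)=r\Big(\frac{(h-1)b}R-1\Big)\ge(1-r)-r\Big(1-\frac\delta R\Big)\ge\mu.$$

**Optimality.** Follow the ramp of Lemma 11 by the XOS sequence of Lemma 14. The prediction $y\equiv\theta$ is perfect. Because $R=(\theta-1)/2$, the second phase adds at most $R(1-w)+(\theta-1)\varepsilon$ per item. Hence an $r$-robust, $c'$-consistent algorithm satisfies
$$c'\theta\le rb+R(1-W)=\hat c(r)\,\theta.$$
At $r=1/b$, Lemma 11 applies to every algorithm and gives $c'\le b/\theta$. At the other end, $\hat c(\hat r)=\hat r$ excludes any larger robustness. ∎

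### B.4 Proofs of Theorem 6 and Proposition 7

**Theorem 6.** Lemma 14 with $q=1$ bounds the consistency for coverage buyers by $(1+(\theta-1)/2)/\theta$. Proposition 7 attains this value.

For the second claim, take $L$ and $b$ from (3) and put $R=b-1$, so that $\theta-1=Re^L$. The buyers on a ramp are coverage buyers. Follow the ramp by the coverage sequence of Lemma 14. For every $q\ge0$,
$$(\theta-1)\frac q{1+q}\le Rq+R(e^{L/2}-1)^2.$$
By Lemma 11, an $r$-robust, $c'$-consistent algorithm therefore satisfies
$$c'\theta\le rb+RL+R(e^{L/2}-1)^2=c(r)\,\theta-R\,(2e^{L/2}-2-L).$$
For $r<r^*$ we have $L>0$, so $c'<c(r)$. ∎

**Proposition 7.** The condition $cr\theta\le1$ is necessary for deterministic algorithms already with one item [18]. For the other condition, take two items predicted at $\theta$. A first buyer offers $\theta$ for either item. A second buyer offers $\theta$ only for the item just sold, or for an arbitrary item if none was sold. The payoff is at most $\theta+1$, while $\mathsf{OPT}=2\theta$.

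For sufficiency, use the threshold $T=\max\{r\theta,cy\}$ for an item with prediction $y$. We apply the revenue–utility argument of [8]. Each buyer could have taken those items of $S_t$ that remain unsold and have $p_j>T_j$. Hence
$$\mathsf{ALG}\ge\sum_j\min\{T_j,\ 1+(p_j-T_j)^+\}.$$
Each summand is nondecreasing and $1$-Lipschitz in $p_j$. It is at least $rp_j$, because $r\theta\le T_j\le1/r$.

It remains to check that $1+(y-T)^+\ge cy$. If $T=r\theta$, this follows from $T\le1/c$. If $T=cy$, it follows from $2c\le1+1/\theta\le1+1/y$. This proves (5). ∎

## C Proof of Theorem 8

Condition on $Y$. Write $F=F_Y$ and $\bar F(t)=F((t,\theta])$. If $F$ is concentrated at $1$, take $R=0$ and $g\equiv1$ below.

Otherwise, consider the measure $dt/(t-1)$ of the set $\{t:(t-1)\bar F(t)>R\}$. It is finite for $R>0$, tends to infinity as $R\to0$, and vanishes for large $R$. We can therefore choose $R>0$ and a smooth payoff $g$ with $B(g)=1$ such that $g'=1$ where $(t-1)\bar F(t)>R$, $g'=0$ where $(t-1)\bar F(t)<R$, and $g'$ is constant on the remaining set. Then
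$$\int g\,dF=1+\int_1^\theta g'\bar F\,dt=1+R+\int_1^\theta\Big(\bar F(t)-\frac R{t-1}\Big)^+dt=:D_Y.$$

The function $g$ is $1$-Lipschitz and is a mixture of threshold payoffs. Hence every law $H$ satisfies
$$D_Y\le\int g\,dH+\mathcal W_1(F,H)\le\Lambda(H)+\mathcal W_1(F,H).$$
For the law with tail $\min\{\bar F(t),R/(t-1)\}$, we have $\Lambda(H)\le1+R$, and $\mathcal W_1(F,H)$ equals the last integral in $D_Y$. Thus $D_Y$ is the minimum in the theorem. Applying Theorem 1, with the payoff $g$ associated with each item's prediction, gives $V(\pi)\ge\mathbb E D_Y$.

For the reverse inequality, draw a single $Y$ and give every item this prediction. Draw $\xi$ uniformly from $(0,1)$, and present a triangle with prices
$$p_k=F^{-1}\big(1-(k-\xi)/m\big).$$
These prices are nondecreasing in time. The perfect matching of Section A.1 gives each item its highest offer, so it is optimal. Each item is matched to a uniformly random buyer, so $(p_j^*,y_j)$ has law $\pi$.

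Conditionally on $Y$, Lemma 9 and (6) bound the expected payoff per item by
$$1+R+\int_0^1\Big(F^{-1}(1-u)-1-\frac{Rm}{\lceil mu\rceil}\Big)^+du.$$
As $m\to\infty$, the integral tends to the area of the region $\{(t,u):R/(t-1)<u<\bar F(t)\}$. The bound therefore tends to $D_Y$. Dominated convergence gives $V(\pi)\le\mathbb E D_Y$. ∎
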